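# Deviation bounds for Principal Component Analysis with spare components in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without an eigengap, the projector on the $r$ largest eigenvectors of a Gram operator is unstable. A smooth cut-off of the spectrum is stable, but it is not a projector and its rank may be very large. We determine how much stability a true projector can have if it keeps $s\ge1$ spare components. Given a tolerance $L$, we ask for a projector of rank $r+s$ that keeps the eigenvalues above $\lambda_{r+1}+L$ and discards those below $\lambda_{r+2s}-L$. Using a random seed independent of the operators, we construct such a projector whose Frobenius increments are Lipschitz in $L^q$ for every $1\le q<s+1$. The constant does not depend on the dimension, on $r$ or on the spectrum. In dimension at least $r+3s+1$, no choice has this property for $q=s+1$. In high dimension, of order $\log(1/\epsilon)$ spare components are therefore necessary and sufficient for a bound of Davis–Kahan type at confidence $1-\epsilon$, and of order $\log M$ for a deterministic bound on every family of $M$ operators. We apply this to robust PCA under bounded kurtosis.

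**Contents.** 1. Introduction. 2. Preliminaries. 3. A balanced smooth cut-off. 4. Stable PCA with spare components. 5. Robust PCA without an eigengap. 6. Proofs. A. Vector bundles.

## 1. Introduction

Principal Component Analysis (PCA) replaces a random vector $X$ by its projection on a few eigenvectors of the Gram operator $G=\mathbb E(XX^\top)$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $G$ and let $\Pi_r$ be the projector on the first $r$ eigenvectors. The Davis–Kahan theorem [7, 20] bounds the change in $\Pi_r$ by the change in $G$ divided by $\lambda_r-\lambda_{r+1}$. When this gap is small, two accurate estimates of $G$ may give very different subspaces.

Giulini [10] studied this problem for heavy-tailed data. She obtained dimension-free bounds at confidence $1-\epsilon$ in which $\epsilon$ enters through $\log(1/\epsilon)$. To remove the gap, she replaced $\Pi_r$ by $f(G)$, where $f$ is a $1/L$-Lipschitz cut-off. The estimation of $G$ itself is now well understood [1, 16]. However, $f(G)$ need not reduce the dimension, since it retains every eigenvector that lies in the transition zone of $f$.

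We ask whether such guarantees are possible for an orthogonal projector of prescribed rank. We allow $s\ge1$ spare components and call an orthogonal projector $\Pi$ of rank $r+s$ *admissible* for $G$ if

- **(A)** $\Pi p=p$ for every eigenvector $p$ with eigenvalue at least $\lambda_{r+1}+L$;
- **(B)** $\Pi p=0$ for every eigenvector $p$ with eigenvalue at most $\lambda_{r+2s}-L$.

By (A), every discarded direction has second moment at most $\lambda_{r+1}+L$, and $\Pi\ge\Pi_r$ if the gap is at least $L$. By (B), every retained direction has second moment at least $\lambda_{r+2s}-L$. The tolerance $L$ is chosen by the user. We look for admissible projectors such that
$$\|\Pi(G)-\Pi(G')\|_F\le t\,\frac{\|G-G'\|_F}{L}.\tag{1.1}$$
They may depend on a random seed, which is the same for $G$ and $G'$ and independent of both.

In dimension at least $r+3s+1$ we obtain the following answers.

1. The factor $t$ can be bounded in $L^q$, $q\ge1$, uniformly over all pairs, if and only if $q<s+1$. Each spare component gives exactly one more moment.
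2. The best $t$ that holds for each pair with probability $1-\epsilon$ lies between $cu$ and $Cu(1+\log u)^4$, where $u=\epsilon^{-1/(s+1)}$.
3. On the worst family of $M\ge2$ operators, the best $t$ that a deterministic choice achieves for all pairs lies between $cu$ and $Cu(1+\log u)^5$, where $u=M^{1/(s+1)}$.

Here and below $c$ and $C$ are positive absolute constants. The third statement is an analogue of the Johnson–Lindenstrauss lemma [13] for principal subspaces: $\log M$ extra dimensions replace the eigengap on any $M$ operators.

Earlier gap-free perturbation bounds control the approximation error [8], or the leakage between separated parts of the spectrum [2]. They do not say that two subspaces of equal dimension are close. Woodruff and Zhou [19] limit the total movement of a subspace along a data stream, using its past values. Stability under a shared seed is the point of view of replicable learning [12] and of Lipschitz algorithms [14]. Epasto et al. [9] studied Lipschitz soft choices of a nearly largest coordinate of a vector.

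Spare components and Gaussian test matrices come from the randomized range finder [11]; see [18] for a recent analysis. There, oversampling lowers the probability that a particular algorithm is inaccurate. Here accuracy holds for every seed, and the exponent $s+1$ limits the stability of every algorithm. Topological lower bounds are known in replicable learning [6]; ours uses Stiefel–Whitney classes.

Section 2 collects the results we use. Section 3 builds a smooth cut-off adapted to the rank. Section 4 turns it into a projector and states the upper and lower bounds. Section 5 gives the statistical consequences. The remaining proofs are in Section 6 and Appendix A.

## 2. Preliminaries

Fix integers $r,s\ge1$ and put $K=r+s$. Let $\mathcal H$ be a real separable Hilbert space of dimension larger than $r+2s$. A *Gram operator* is a non-negative trace-class operator on $\mathcal H$. A *selection rule* is a measurable function of a seed and a Gram operator $G$ whose value $\Pi(G)$ is always admissible for $G$.

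We write $\|\cdot\|_\infty$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $Y^+$ for the pseudo-inverse, and $\operatorname{clip}(x)=\min\{\max\{x,0\},1\}$. A Gaussian matrix has independent standard normal entries. Two projectors of the same finite rank satisfy
$$\|Q-Q'\|_F=\sqrt2\,\|(I-Q')Q\|_F.$$

**Proposition 2.1** ([10, Proposition 5.1]). *Let $G,G'$ be symmetric matrices with orthonormal eigenpairs $(\lambda_i,p_i)$ and $(\lambda'_j,p'_j)$. For every function $f$,*
$$\|f(G)-f(G')\|_F^2=\sum_{i,j}\bigl(f(\lambda_i)-f(\lambda'_j)\bigr)^2\langle p_i,p'_j\rangle^2 .$$
*In particular $\|f(G)-f(G')\|_F\le \operatorname{Lip}(f)\|G-G'\|_F$.*

The next facts follow from Gaussian concentration and the estimates in [11, Section 10 and Appendix A].

**Proposition 2.2.** *Let $Y$ be an $a\times b$ Gaussian matrix, $F$ a fixed matrix and $p\ge1$. Then*
$$\bigl\|\,\|FY\|_F\bigr\|_{L^p}\le C\sqrt{b+p}\,\|F\|_F,\qquad \bigl\|\,\|FY\|_\infty\bigr\|_{L^p}\le C\bigl(\|F\|_F+\sqrt{b+p}\,\|F\|_\infty\bigr).\tag{2.1}$$
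*If $a\ge b$, the smallest singular value satisfies*
$$\mathbb P\bigl(\sigma_{\min}(Y)\le x\bigr)\le\Bigl(\frac{e\sqrt a\,x}{a-b+1}\Bigr)^{a-b+1}.\tag{2.2}$$
*If $a\le b$ and $f$ is a fixed unit vector, $\|Y^+f\|^{-2}$ has the law $\chi^2_{b-a+1}$.*

**Proposition 2.3** ([16, Theorem 1.3]; see also [1]). *Let $X\in\mathbb R^d$ be centered, with $\mathbb E\langle\theta,X\rangle^4\le\kappa(\mathbb E\langle\theta,X\rangle^2)^2$ for all $\theta$. We observe $n$ independent copies, of which at most $\eta n$ have been altered arbitrarily. Assume that $\eta\le c_\kappa$ and $n\ge C_\kappa(\operatorname{Tr}(G)/\lambda_1+\log(2/\epsilon))$. There is an estimator $\widehat G$ such that, with probability at least $1-\epsilon$,*
$$\|\widehat G-G\|_\infty\le C_\kappa\lambda_1\Biggl(\sqrt{\frac{\operatorname{Tr}(G)/\lambda_1+\log(2/\epsilon)}{n}}+\sqrt\eta\Biggr).\tag{2.3}$$

## 3. A balanced smooth cut-off

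In this section we work in $\mathbb R^d$, $d>r+2s$, with tolerance $2$. Let $0\le\Theta\le I$ have eigenvalues $\theta_1\ge\dots\ge\theta_d$. Put
$$v=\sum_{i\le K}(1-\theta_i)^2+\sum_{i>K}\theta_i^2,\qquad \nu=100(v+s+1),\qquad \rho=\max\Bigl\{s+1,\frac{\nu}{30000}\Bigr\}.$$
By the Hoffman–Wielandt inequality, $\sqrt\nu$ is a $10$-Lipschitz function of $\Theta$ in Frobenius norm. We call $\Theta$ *balanced* if
$$\sum_{i\ge K}\min\{40\theta_i^2,1\}\ge\rho\quad\text{and}\quad\sum_{i\le K+1}\min\{40(1-\theta_i)^2,1\}\ge\rho .\tag{3.1}$$
These sums count the directions that are available on each side of the rank $K$. They will be the exponents in two small-ball estimates.

A ramp centered at $\lambda_K$ is not suitable, because moving this one eigenvalue shifts the ramp for all the others. We therefore average over the position of the ramp.

**Proposition 3.1.** *For every $m\ge K$ there is a map $G\mapsto\Theta(G)$ from symmetric matrices to balanced matrices with the following properties.*

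1. *$\Theta(G)$ is obtained by applying a non-decreasing function to the spectrum of $G$. This function is $1$ at the eigenvalues $\lambda_i\ge\lambda_{r+1}+2$ and $0$ at the eigenvalues $\lambda_i\le\lambda_{r+2s}-2$.*
2. *The function vanishes at the eigenvalues $\lambda_i\le\lambda_{r+2s+1}-1$. It depends neither on their values nor on their number.*
3. *$\|\Theta(G)-\Theta(G')\|_F\le C\|G-G'\|_F$.*
4. *If $d\le2m$, then $\|\Theta(G)-\Theta(G')\|_F\le C\sqrt K\log(em/K)\,\|G-G'\|_\infty$.*

*Proof.* Put $\tau=\sqrt{K/m}$ and $\Lambda=2\log(1+1/\tau)\le2\log(em/K)$. On $[-\frac12,\frac12]$, let $\varphi$ be the inverse of
$$[0,1]\ni y\longmapsto-\tfrac12+\tfrac y2+\Lambda^{-1}\log(1+y/\tau).$$
Extend it by $0$ on the left and by $1$ on the right. Its derivative satisfies $0\le\dot\varphi\le\min\{2,\Lambda(\varphi+\tau)\}$.

For $j\in\{r,r+2s\}$, put $\lambda_*=(\lambda_j+\lambda_{j+1})/2$. For $f:\mathbb R\to[0,1]$, define
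$$a_j(f)^2=f(\lambda_*)^2+\sum_{i>j}f(\lambda_i)^2,\qquad b_j(f)^2=(1-f(\lambda_*))^2+\sum_{i\le j}(1-f(\lambda_i))^2 .$$
Write $a(\mu),b(\mu)$ for their values at $f=\varphi(\cdot-\mu)$. Then $a$ is non-increasing, $b$ is non-decreasing and $a+b\ge1$. The ratio $\varrho=b/(a+b)$ is continuous and non-decreasing. It is $0$ for $\mu\le\lambda_*-\frac12$ and $1$ for $\mu\ge\lambda_*+\frac12$. Define
$$F_j=\operatorname{clip}(3\varrho-1),\qquad g_j(x)=\int\varphi(x-\mu)\,dF_j(\mu)=\int\dot\varphi(x-\mu)F_j(\mu)\,d\mu,$$
$$\Theta(G)=\tfrac12\bigl(g_r(G)+g_{r+2s}(G)\bigr).$$
The function $g_j$ is $0$ up to $\lambda_*-1$ and $1$ from $\lambda_*+1$ on. For $\mu>\lambda_*-\frac12$, eigenvalues not exceeding $\lambda_*-1$ contribute nothing to $a(\mu)$. This gives properties 1 and 2. We also have $\dot g_j\le\min\{2,\Lambda(g_j+\tau)\}$. Increasing $j$ decreases $a$ and increases $b$, so $g_r\le g_{r+2s}$.

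*Balance.* The measure $dF_j$ is carried by an interval $[\mu_-,\mu_+]$ with $\varrho(\mu_-)=\frac13$ and $\varrho(\mu_+)=\frac23$. Hence
$$a_j(g_j)\le a(\mu_-)=2b(\mu_-)\le2b_j(g_j),\qquad b_j(g_j)\le b(\mu_+)=2a(\mu_+)\le2a_j(g_j).\tag{3.2}$$
For $0\le l\le s$, let $W_l=\sum_{i\ge K+l}g_{r+2s}(\lambda_i)^2$. It is at least $a_{r+2s}(g_{r+2s})^2$. Summing $1\le2g^2+2(1-g)^2$ over $K+l\le i\le K+s$ and using (3.2), we get
$$s+1-l\le10W_l\le40\sum_{i\ge K+l}\theta_i^2.\tag{3.3}$$
Let $l$ be the number of indices $i\ge K$ with $40\theta_i^2\ge1$. Either $l\ge s+1$ or (3.3) applies. In both cases the first sum in (3.1) is at least $s+1$.

Since $g_r\le g_{r+2s}$, we have $a_j(g_j)^2\le s+W_0$ for both values of $j$. Therefore
$$v(g_j(G))\le a_j(g_j)^2+b_j(g_j)^2+s\le6s+5W_0.$$
By convexity the same bound holds for $\Theta(G)$. Thus $v+s+1\le75W_0\le300\sum_{i\ge K}\theta_i^2$, which completes the first inequality in (3.1). For the second, reverse the indices and exchange $(g_{r+2s},g_r,a,b)$ with $(1-g_r,1-g_{r+2s},b,a)$.

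*Property 3.* Fix $j$, write $g=g_j$ and $F=F_j$, and use primes for the objects attached to $G'$. By subdividing the segment $[G,G']$, we may assume that $\delta=\|G-G'\|_F\le1/36$. The Hoffman–Wielandt inequality gives $|a-a'|,|b-b'|\le3\delta$ at every $\mu$. It follows that
$$|\varrho-\varrho'|\le3\delta/(a+b)\le1/12 .$$
Hence $F=F'$ outside $[\alpha,\beta]=\{\frac14\le\varrho\le\frac34\}$. Put $w=a(\alpha)+b(\beta)$. On $[\alpha,\beta]$ we have $a+b\ge a(\beta)+b(\alpha)=w/3$, so $|F-F'|\le27\delta/w$. Therefore
$$|g(\lambda_i)-g'(\lambda_i)|\le\frac{27\delta}{w}\bigl(\varphi(\lambda_i-\alpha)-\varphi(\lambda_i-\beta)\bigr).$$
Bound the last factor by $\varphi(\lambda_i-\alpha)$ if $i>j$, and by $1-\varphi(\lambda_i-\beta)$ if $i\le j$. Its $\ell^2$ norm is then at most $w$, so $\|g(G)-g'(G)\|_F\le27\delta$. Proposition 2.1 gives $\|g'(G)-g'(G')\|_F\le2\delta$.

*Property 4.* We may assume that $\delta=\|G-G'\|_\infty\le1/(2\Lambda)$. By (3.2), $\sum_ig(\lambda_i)^2\le j+4(j+1)\le18K$. Since $d\le2m$, the vector $(g(\lambda_i)+\tau)_i$ has norm at most $6\sqrt K$, and so does $(g'(\lambda'_i)+\tau)_i$.

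Weyl's inequality and monotonicity give $F(\mu-\delta)\le F'(\mu)\le F(\mu+\delta)$. Hence $g(x-\delta)\le g'(x)\le g(x+\delta)$, and
$$|g'-g|\le(e^{\Lambda\delta}-1)(g+\tau).$$
Thus $\|g(G)-g'(G)\|_F\le12\Lambda\delta\sqrt K$, and $(g'(\lambda_i)+\tau)_i$ has norm at most $12\sqrt K$. Finally,
$$(g'(x)-g'(y))^2\le\Lambda^2(x-y)^2\bigl[(g'(x)+\tau)^2+(g'(y)+\tau)^2\bigr].$$
We also have $\sum_l(\lambda_i-\lambda'_l)^2\langle p_i,p'_l\rangle^2=\|(G-G')p_i\|^2\le\delta^2$, and likewise when summing over $i$. Proposition 2.1 now gives $\|g'(G)-g'(G')\|_F\le14\Lambda\delta\sqrt K$. ∎

## 4. Stable PCA with spare components

Our main result is the following.

**Proposition 4.1 (Upper bound).** *Let $r,s\ge1$, $L,T>0$ and $\dim\mathcal H>r+2s$. There is a selection rule with the following properties. Let $G,G'$ be fixed Gram operators and put $\Delta=\|G-G'\|_F$. For every $1\le q<s+1$,*
$$\bigl(\mathbb E\|\Pi(G)-\Pi(G')\|_F^q\bigr)^{1/q}\le C\Bigl(\frac{s+1}{s+1-q}\Bigr)^4\frac\Delta L .\tag{4.1}$$
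*For every $\epsilon\in(0,1)$, with $u=\epsilon^{-1/(s+1)}$ and with probability at least $1-\epsilon$,*
$$\|\Pi(G)-\Pi(G')\|_F\le Cu(1+\log u)^4\,\frac\Delta L.\tag{4.2}$$
*If both traces are at most $T$, these bounds also hold with*
$$\Delta=\sqrt K\,\log\Bigl(e+\frac T{KL}\Bigr)\|G-G'\|_\infty .$$

The proof is in Section 6.1. We describe here how a balanced matrix $\Theta$ on $\mathbb R^d$ is turned into a projector.

By (3.1), $2\nu\le N:=60000(K+1)$. On $\mathbb R^N\oplus\mathbb R^d\oplus\mathbb R^N$ consider
$$\overline\Theta=(I-\Omega)\oplus\operatorname{clip}(2\Theta-\tfrac12I)\oplus\Omega,\qquad\Omega=\operatorname{diag}\bigl(\tfrac12\operatorname{clip}(2-l/\nu)\bigr)_{l\le N}.$$
Put $S=(I-\Theta)\oplus I_N$. The seed consists of independent Gaussian matrices $Z$, $Y_1$ and $Y_2$, of sizes $(d+2N)\times(N+K)$, $(d+N)\times N$ and $d\times N$. Define
$$\begin{aligned}V_0&=\{x:(I-\overline\Theta)x\in\operatorname{Im}(\overline\Theta Z)\},\\ V_1&=\{x\in\mathbb R^d\oplus\mathbb R^N:(\nu^{-1/2}Y_1^\top Sx,\;x)\in V_0\},\\ \operatorname{Im}\Pi&=\{x+\nu^{-1/2}\Theta Y_2a:(x,a)\in V_1\}.\end{aligned}\tag{4.3}$$
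The auxiliary coordinates make $V_0$ well conditioned whatever the spectrum of $\Theta$. The next two steps remove them, and each step uses one of the inequalities (3.1).

On a finite family the seed can be eliminated.

**Corollary 4.1.** *Let $G_1,\dots,G_M$ be Gram operators and put $u=M^{1/(s+1)}$. There are admissible projectors $\Pi_1,\dots,\Pi_M$ such that*
$$\|\Pi_i-\Pi_j\|_F\le Cu(1+\log u)^5\,\frac{\|G_i-G_j\|_F}L\qquad\text{for all }i,j .$$
*In particular, if $s\ge\log M$, the Lipschitz constant is at most $C/L$.*

*Proof.* Let $l=\lceil1+\log u\rceil$. Every metric space with $M$ points carries a graph with at most $2M^{1+1/l}$ edges whose path distance is at most $2l+1$ times the original distance [3]. Apply (4.2) to each edge with $\epsilon^{-1}=4M^{1+1/l}$, for which $\epsilon^{-1/(s+1)}\le2eu$. Some seed works for all the edges. Sum the bounds along paths. ∎

The exponent $s+1$ cannot be improved, even if the projectors are compared in the weaker operator norm.

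**Proposition 4.2 (Lower bound).** *Assume that $\dim\mathcal H\ge r+3s+1$ and put $D=s+1$.*

1. *For every $t\ge1$ there is a list of at most $(Ct)^D$ pairs of Gram operators, each with $\|G-G'\|_F\le L/(4t)$, such that every admissible choice has $\|\Pi(G)-\Pi(G')\|_\infty>1/4$ for one of the pairs.*
2. *If only (A) is required of the projectors of rank $r+s$, statement 1 holds with $D=s+2$.*
3. *For every selection rule,*
$$\sup_{G\ne G'}\frac{\mathbb E\|\Pi(G)-\Pi(G')\|_\infty^{s+1}}{\|G-G'\|_F^{s+1}}=\infty .$$

This is proved in Section 6.2.

Suppose that (1.1) holds with some $t\ge1$, for each pair, with probability $1-\epsilon$. A union bound over the list gives $\epsilon\ge(Ct)^{-D}$. Similarly, if (1.1) can be achieved on every family of at most $M$ operators, then $M<2(Ct)^D$.

Under (A) and (B) one always needs $t\ge1/3$. Indeed, let $G$ have eigenvalues $2L$ ($r$ times), $L$ ($2s$ times) and $0$, and obtain $G'$ by exchanging a top eigenvector with a vector of the kernel. This completes the three statements of the introduction. Statement 2 shows that a bounded $t$ requires $s$ of order $\log(1/\epsilon)$ even when the spare components are unconstrained.

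We do not know whether the powers of $1+\log u$ are needed. The construction requires $s\ge1$, and its constants have not been optimized.

## 5. Robust PCA without an eigengap

We now estimate $\Pi(G)$ by $\Pi(\widehat G)$. The target depends on the seed, but it is admissible for the true Gram operator for every value of the seed.

**Proposition 5.1.** *Let $\Pi$ be the rule of Proposition 4.1, with $s\ge\log(1/\epsilon)$, and let $\operatorname{Tr}(G)\le T$. Let $\widehat G$ be a random Gram operator of trace at most $T$, independent of the seed, such that $\|\widehat G-G\|_\infty\le B$ with probability at least $1-\epsilon$. Then, with probability at least $1-2\epsilon$,*
$$\|\Pi(\widehat G)-\Pi(G)\|_F\le C\sqrt{r+s}\,\log\Bigl(e+\frac T{(r+s)L}\Bigr)\frac BL.$$

*Proof.* Apply (4.2) conditionally on $\widehat G$, noting that $u\le e$. ∎

In $\mathbb R^d$, replace the estimator of Proposition 2.3 by a nearest Gram matrix of trace at most $T$, in operator norm. Then $B$ is at most twice the right-hand side of (2.3). The contamination may depend on the data, but not on the seed.

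The result should be compared with the bound $\sqrt{2r}\,B/(\lambda_r-\lambda_{r+1})$ of [10, Proposition 4.1]. The gap is replaced by $L$, the output is a projector of rank $r+\lceil\log(1/\epsilon)\rceil$, and the dimension does not appear. Two analysts with independent samples and a common seed obtain projectors within twice this distance of each other, with probability at least $1-4\epsilon$.

When $s$ is fixed, exponential deviation bounds are impossible, even for Gaussian data.

**Proposition 5.2.** *Let $\dim\mathcal H\ge r+3s+1$ and $nL^2\ge1$. Let $\Pi$ be any selection rule, and let $\widehat\Pi$ be any function of the seed and of $n$ independent observations. There is a centered Gaussian law, whose Gram operator has rank $r+3s+1$ and norm at most $1+2L$, such that*
$$\mathbb P\bigl(\|\widehat\Pi-\Pi(G)\|_\infty>1/8\bigr)\ge(CL\sqrt n)^{-(s+1)}.$$
*If only (A) is required, this holds with exponent $s+2$.*

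The proof is in Section 6.3.

Under (A) and (B) the power of $n$ is exact. For Gaussian data, hypercontractivity shows that the Frobenius error of the empirical Gram operator has $L^q$ norm at most $Cq\operatorname{Tr}(G)/\sqrt n$. By (4.1), the probability above is then $O(n^{-q/2})$ for every $q<s+1$. With $r,s,L$ fixed, the minimax failure probability over these laws is therefore $n^{-(s+1)/2+o(1)}$.

## 6. Proofs

Two lemmas prepare the proof of Proposition 4.1. The first removes auxiliary coordinates and the second controls $V_0$. Throughout, $1\le q<s+1$ and $A_q=(s+1)/(s+1-q)$.

Fix a Euclidean space $E$ and an integer $h\ge1$. Consider triples $(V,S,\nu)$ in which $V\subset E\oplus\mathbb R^N$ is a subspace of dimension $h$, the operator $0\le S\le I$ on $E$ has eigenvalues $\sigma_1\ge\sigma_2\ge\dots$, and $\nu\ge s+1$. Assume that

- **(a)** $V\subset E\oplus\mathbb R^\ell$ for some $\ell\le2\nu$, where $\mathbb R^\ell$ is spanned by the first coordinates;
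- **(b)** $\|(I-P)S\|_F^2\le3\nu$, where $P$ is the projector on $V\cap E$;
- **(c)** $\sum_{i\ge h}\min\{40\sigma_i^2,1\}\ge\rho=\max\{s+1,\nu/30000\}$.

Let $Y:\mathbb R^N\to E$ be Gaussian and put $J(x,a)=x+\nu^{-1/2}SYa$. Denote by $Q$ and $\Pi$ the projectors on $V$ and $JV$.

**Lemma 6.1.** *Almost surely $J$ is injective on $V$. For two fixed triples with $\nu/2\le\nu'\le2\nu$, and the same $Y$,*
$$\bigl\|\,\|\Pi-\Pi'\|_F\bigr\|_{L^q}\le CA_q^2\bigl(\|Q-Q'\|_F+\|S-S'\|_F+|\sqrt\nu-\sqrt{\nu'}|\bigr).$$

*Proof.* We keep only the first $\ell\le4\nu$ auxiliary coordinates, enough to contain both subspaces. For a unit vector $e\in\mathbb R^\ell$, put
$$\gamma=\sup\frac{\|a\|}{\|J(x,a)\|},\qquad\gamma_e=\sup\frac{|\langle a,e\rangle|}{\|J(x,a)\|},$$
where the suprema are over $(x,a)\in V$ and $0/0=0$.

If $V$ is orthogonal to $e$, then $\gamma_e=0$. Otherwise $1/\gamma_e$ is the minimum of $\|J(x,a)\|$ over the affine space $\{(x,a)\in V:\langle a,e\rangle=1\}$, which has dimension $h-1$. Condition on $Y(I-ee^\top)$. Then
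$$\sqrt\nu/\gamma_e=\|P_1SYe+z\|,$$
where $z$ is fixed and $P_1$ is a fixed projector of corank at most $h-1$. The $i$-th singular value of $P_1S$ is at least $\sigma_{i+h-1}$. The shift $z$ can only decrease the Gaussian Laplace transform. By (c) and the concavity of the logarithm, for $y>0$,
$$\mathbb E\exp(-y\nu/\gamma_e^2)\le\prod_{i\ge h}(1+2y\sigma_i^2)^{-1/2}\le(1+y/20)^{-\rho/2}.$$
Markov's inequality with $y=\rho t^2/(2\nu)$ gives $\mathbb P(\gamma_e>t)\le(C/t)^\rho$. For $p=(q+\rho)/2$, integration yields
$$\|\gamma_e\|_{L^p}\le C\rho/(\rho-p)\le CA_q.$$

We pass from $\gamma_e$ to $\gamma$ with a random direction, as in [17]. For $e$ uniform on the sphere, $\gamma^p\,\mathbb E_e|e_1|^p\le\mathbb E_e\gamma_e^p$. Moreover $\|e_1\|_{L^p}\ge c\sqrt{p/(\ell+p)}\ge c$, because $p\ge\rho/2\ge c\nu$. Hence
$$\|\gamma\|_{L^p}\le CA_q.\tag{6.1}$$
In particular $\gamma$ is finite, so $J$ is injective on $V$.

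Let $R$ be the inverse of $J:V\to JV$, extended by zero on $(JV)^\perp$. It has the form
$$R=\Pi+\Gamma\alpha,\qquad\Gamma a=(-\nu^{-1/2}SYa,\;a),\qquad\|\alpha\|_\infty\le\gamma .$$
Since $JR=\Pi$, $QR=R$ and $(I-\Pi')J'Q'=0$,
$$(I-\Pi')\Pi=(I-\Pi')(J-J')R+(I-\Pi')J'(Q-Q')R .$$
The map $J'$ fixes $V'\cap E$, so $\Pi'\ge P'$. It follows that
$$\|(I-\Pi')\Pi\|_F\le\gamma\xi_1+\xi_2\bigl(\|Q-Q'\|_F+\gamma\xi_3\bigr),\tag{6.2}$$
where
$$\xi_1=\Bigl\|(I-P')\Bigl(\frac S{\sqrt\nu}-\frac{S'}{\sqrt{\nu'}}\Bigr)Y\Bigr\|_F,\qquad\xi_2=1+\frac{\|(I-P')S'Y\|_\infty}{\sqrt{\nu'}},\qquad\xi_3=\|(Q-Q')\Gamma\|_F .$$
Define $p_*$ by $1/q=1/p+2/p_*$. Then $p_*=4pq/(\rho-q)\le4\nu A_q$. By (2.1) and (b), the $L^{p_*}$ norms of $\xi_1,\xi_2,\xi_3$ are at most $C\sqrt{A_q}$ times
$$\|S-S'\|_F+|\sqrt\nu-\sqrt{\nu'}|,\qquad1,\qquad\|Q-Q'\|_F,$$
respectively. Apply Hölder's inequality to (6.2) and use (6.1). ∎

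**Lemma 6.2.** *Let $(\Theta_t)_{0\le t\le1}$ be a path of balanced matrices that is $\delta$-Lipschitz in Frobenius norm. Let $Q_t$ be the projector on the corresponding space $V_0$. Almost surely $Q_t$ has rank $N+K$ for all $t$, and*
$$\bigl\|\,\|Q_1-Q_0\|_F\bigr\|_{L^{s+1}}\le C\delta .$$

*Proof.* The derivative of $\Omega$ with respect to $\nu$ has at most $2\nu$ non-zero entries, each at most $1/\nu$. Thus $\Omega$ is a $C$-Lipschitz function of $\sqrt\nu$. With Proposition 2.1, this shows that $\overline\Theta_t$ is $C\delta$-Lipschitz.

*Dimensions.* Fix $t$ and work in an eigenbasis of $\overline\Theta$, in which $Z$ is still Gaussian. The subscripts $1$, $*$ and $0$ refer to the coordinates where $\overline\theta_i=1$, $0<\overline\theta_i<1$ and $\overline\theta_i=0$. Let $\ell\in[\nu,2\nu]$ be the rank of $\Omega$, and put
$$k=N+K-\#\{\overline\theta_i=1\},\qquad\mathcal A=\{\tfrac12<\overline\theta_i<1\},\qquad\mathcal B=\{\tfrac12\le\overline\theta_i<1\}.$$
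At most $16v$ indices satisfy either $i\le K$ and $\theta_i<\frac34$, or $i>K$ and $\theta_i>\frac14$. Consequently
$$|k-\ell|\le16v,\qquad|\mathcal A|\le\ell-\lfloor\nu\rfloor+16v,\qquad|\mathcal B|\ge\ell+\lfloor\nu\rfloor .$$
The block $*$ has at most $5\nu$ coordinates, and
$$|\mathcal A|+\nu/2\le k\le|\mathcal B|-\nu/2.\tag{6.3}$$

*Regularity.* Let $U=\operatorname{Im}Z$. By (6.3), at least $N+K+1$ eigenvalues of $\overline\Theta_t$ are at least $\frac12$. By (2.2), $\mathbb P(\sigma_{\min}(\overline\Theta_tZ)\le x)=O(x^2)$, uniformly in $t$. This singular value is Lipschitz in $t$, with constant $C\delta\|Z\|_\infty$. A union bound over a grid whose mesh tends to zero shows that almost surely it never vanishes. Thus $\overline\Theta_t$ is injective on $U$ for all $t$.

The space $U^\perp$ is also distributed as the image of a Gaussian matrix. The other half of (6.3) shows in the same way that $I-\overline\Theta_t$ is injective on $U^\perp$ for all $t$. Hence the spaces
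$$\Xi=\{\xi:(I-\overline\Theta)\xi\in U\},\qquad\Xi^\circ=\{\xi:\overline\Theta\xi\in U^\perp\}$$
have the dimensions of $U$ and $U^\perp$. Moreover $\overline\Theta$ is injective on $\Xi$, and $I-\overline\Theta$ is injective on $\Xi^\circ$.

We have $V_0=\overline\Theta\,\Xi$. Indeed, if $(I-\overline\Theta)x=\overline\Theta Zy$, then $\xi=x+Zy$ belongs to $\Xi$ and $\overline\Theta\xi=x$; the converse is immediate. Orthogonality and a count of dimensions give $V_0^\perp=(I-\overline\Theta)\Xi^\circ$. These spaces depend smoothly on $\overline\Theta$ near the path, so $t\mapsto Q_t$ is almost surely Lipschitz.

Let $R:V_0\to\Xi$ and $R^\circ:V_0^\perp\to\Xi^\circ$ be the inverse maps, extended by zero. If $\xi\in\Xi$, and $\xi'$ belongs to the space $\Xi^\circ$ of another matrix $\overline\Theta'$, then
$$\langle(I-\overline\Theta')\xi',\overline\Theta\xi\rangle=\langle\xi',(\overline\Theta-\overline\Theta')\xi\rangle,$$
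because $\langle\overline\Theta'\xi',(I-\overline\Theta)\xi\rangle=0$. At a time where $\overline\Theta_t$ has derivative $F$, we obtain
$$\|\dot Q\|_F=\sqrt2\,\|R^{\circ\top}FR\|_F.\tag{6.4}$$

*The two inverses.* Let the columns of $O$ be an orthonormal basis of $\ker Z_1$, chosen as a function of $Z_1$. Put
$$\Gamma=ZO,\qquad\Psi=(-Z_*Z_1^+,\;I,\;0).$$
Then $\Gamma_1=0$. The other rows of $\Gamma$ form a Gaussian matrix with $k$ columns, independent of $\Psi$.

For $x\in V_0$, the vector $Rx-x=(I-\overline\Theta)Rx$ lies in $U$ and vanishes on the block $1$. It is therefore equal to some $\Gamma y$, and $\overline\Theta\Gamma y=(I-\overline\Theta)x$. Reading this equation on $\mathcal B$ gives
$$R=Q+\Gamma\alpha,\qquad\|\alpha\|_\infty\le2/\sigma_{\min}(\Gamma_{\mathcal B}).$$

For $x\in V_0^\perp$, the vector $z=R^\circ x-x=\overline\Theta R^\circ x$ satisfies $Z^\top z=0$ and $z_0=0$. Hence $z=\Psi^\top z_*$ and $\Gamma_*^\top z_*=0$. Since $(I-\overline\Theta)z=\overline\Theta x$, the part of $z_*$ outside $\mathcal A$ has norm at most $2\|x\|$. The equation $\Gamma_*^\top z_*=0$ then bounds the part on $\mathcal A$. Thus
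$$R^\circ=(I-Q)+\Psi^\top\beta,\qquad\|\beta\|_\infty\le2+2\|\Gamma_*\|_\infty/\sigma_{\min}(\Gamma_{\mathcal A}^\top).$$
These two expressions give
$$\|R^{\circ\top}FR\|_F\le\|F\|_F+\|\alpha\|_\infty\|F\Gamma\|_F+\|\beta\|_\infty\bigl(\|\Psi F\|_F+\|\alpha\|_\infty\|\Psi F\Gamma\|_F\bigr).\tag{6.5}$$

*Moments.* We estimate each factor in $L^p$, with $p=4(s+1)\le\nu/25$.

- By (2.2) and (6.3), the two inverse singular values have norm at most $C/\sqrt\nu$.
- By (2.1), $\|\Gamma_*\|_\infty$ and $\|F\Gamma\|_F$ have norms at most $C\sqrt\nu$ and $C\sqrt\nu\|F\|_F$.
- Since $k\ge\nu/2$, the last statement of Proposition 2.2, applied to each column, bounds the norm of $\|Z_1^+F_1\|_F$ by $C\|F\|_F/\sqrt\nu$.
- Conditioning on $Z_1$ in (2.1) then bounds the norm of $\|\Psi F\|_F$ by $C\|F\|_F$. Conditioning on $\Psi$ bounds that of $\|\Psi F\Gamma\|_F$ by $C\sqrt\nu\|F\|_F$.

Each term in (6.5) has at most four random factors. By Hölder's inequality and (6.4), the $L^{s+1}$ norm of $\|\dot Q\|_F$ is at most $C\|F\|_F\le C\delta$. Integrate in $t$. ∎

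### 6.1. Proof of Proposition 4.1

*Finite dimension.* Let $\Theta$ be balanced. The space $V_0$ contains $\ker(I-\overline\Theta)$ and is orthogonal to $\ker\overline\Theta$. We check that Lemma 6.1 applies to the last two steps of (4.3).

First condition on $Z$. Take $V=V_0^\perp$, $E=\mathbb R^d\oplus\mathbb R^N$ and $S=(I-\Theta)\oplus I_N$, with the first copy of $\mathbb R^N$ as auxiliary space. Here $h=N+d-K$, so (c) is the second inequality in (3.1). Condition (a) holds because $\Omega$ has rank $\ell\le2\nu$. Since $V\cap E\supset\ker\overline\Theta$,
$$\|(I-P)S\|_F^2\le\ell+\sum_{\theta_i>1/4}(1-\theta_i)^2\le2\nu+16v\le3\nu .$$
By (4.3), $V_1=(JV_0^\perp)^\perp$. It therefore has dimension $K$.

Next condition on $(Z,Y_1)$. Take $V=V_1$, $E=\mathbb R^d$, $S=\Theta$ and $h=K$. Condition (c) is the first inequality in (3.1), and (a) is inherited from $V_0$. A vector in the span of the eigenvectors with $\theta_i\ge\frac34$ belongs to $V_1$ as soon as the first $\ell$ coordinates of its auxiliary image in (4.3) vanish. Thus $V_1\cap E$ contains a subspace of codimension at most $\ell$ of this span, and
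$$\|(I-P)\Theta\|_F^2\le\ell+\sum_{\theta_i<3/4}\theta_i^2\le3\nu .$$

It follows that $\Pi$ has rank $K$ almost surely. Directly from (4.3), its image contains $\ker(I-\Theta)$ and is orthogonal to $\ker\Theta$. For $\Theta=\Theta(G)$, it is therefore admissible with tolerance $2$.

Consider a $\delta$-Lipschitz path of balanced matrices. Divide it into pieces on which $\nu$ varies by at most a factor $2$. On each piece, apply Lemma 6.1 twice, conditionally, and then Lemma 6.2. Summing over the pieces gives, for the two endpoints,
$$\bigl\|\,\|\Pi-\Pi'\|_F\bigr\|_{L^q}\le CA_q^4\,\delta.\tag{6.6}$$
We use this for the path $\Theta((1-t)G+tG')$, whose Lipschitz constant is bounded in Proposition 3.1.

*Hilbert spaces.* By scaling, assume that $L=64$. We first lift a few small eigenvalues, so that the cut-off has finite rank. Fix a projector $P_0$ of rank $r+2s+1$ and put
$$f(x)=(1-x/16)_+^2,\qquad\widetilde G=G+8f(G)P_0f(G).$$
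On $[0,\infty)$, $f$ agrees with a compactly supported function with Lipschitz derivative, whose Fourier transform satisfies $\int|\xi\hat f(\xi)|\,d\xi<\infty$. We also have $\|e^{i\xi G}-e^{i\xi G'}\|\le|\xi|\,\|G-G'\|$ in both norms. Hence $G\mapsto\widetilde G$ is $C$-Lipschitz in both norms.

The operators $G$ and $\widetilde G$ agree on the eigenvectors of $G$ with eigenvalue at least $16$. On the orthogonal complement, $G\le\widetilde G\le16I$. Thus $\lambda_i\le\widetilde\lambda_i\le\max\{\lambda_i,16\}$, and a projector admissible for $\widetilde G$ with tolerance $2$ is admissible for $G$ with tolerance $64$.

Let $x\in\operatorname{Im}P_0$ be a unit vector and put $y=\langle Gx,x\rangle$. Jensen's inequality gives $\|P_0f(G)x\|\ge\langle f(G)x,x\rangle\ge f(y)$. Therefore
$$\langle\widetilde Gx,x\rangle\ge y+8f(y)^2\ge4,$$
so that $\widetilde\lambda_{r+2s+1}\ge4$. By property 2 of Proposition 3.1, $\Theta=\Theta(\widetilde G)$ is well defined by the finitely many eigenpairs with $\widetilde\lambda_i>3$. We take $m=\lceil T\rceil+6K$, which bounds their number when $\operatorname{Tr}(G)\le T$.

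In $\mathcal H$, the formulas (4.3) involve only the restrictions of the Gaussian matrices to the finite-dimensional space $\operatorname{Im}\Theta$. We may therefore replace the blocks indexed by $\mathbb R^d$ with independent isonormal processes on $\mathcal H$. This defines $\Pi(G)$ almost surely for each $G$, from one seed. On the exceptional null set we take a measurable projector on $K$ largest eigenvectors of $G$, which is admissible.

Given $G$ and $G'$, let $\mathcal H_0$ be spanned by the eigenvectors of $\widetilde G$ and $\widetilde G'$ with eigenvalue larger than $3$. Compression to $\mathcal H_0$ leaves both cut-offs unchanged and does not increase either distance. The seed restricts to Gaussian matrices on $\mathcal H_0$. This space has finite dimension, at most $2m$ if both traces are at most $T$. Now (4.1) follows from (6.6) and Proposition 3.1, for both choices of $\Delta$.

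*Deviations.* Choose $q$ so that $A_q=2+\log u$. Then $q\ge(s+1)/2\ge1$ and
$$\epsilon^{-1/q}=u^{1+1/(1+\log u)}\le eu .$$
Markov's inequality gives (4.2). ∎

### 6.2. Proof of Proposition 4.2

Fix a subspace of dimension $r+3s+1$, with projector $I_0$. All the vectors below belong to it. Put $\chi(z)=\operatorname{clip}(3z-1)$ for $z\in[0,1]$, and write $P_E$ for the projector on $E$. We use two families of operators indexed by $x=(\pm w,z)$, where $w$ is a unit vector.

*First family.* Choose orthogonal subspaces $E_0$, $W_0$ and $W_1$ of dimensions $r$, $2s$ and $s+1$. Let $w\mapsto\bar w$ be an isometry from a subspace $\mathbb R^{s+1}\subset W_0$ onto $W_1$. On $\mathcal X=\mathbb{RP}^s\times(\mathbb R/\mathbb Z)$, define
$$E_x=E_0\oplus(W_0\cap w^\perp)\oplus\mathbb R\bigl(\cos(\pi\chi(z))\,w+\sin(\pi\chi(z))\,\bar w\bigr),$$
$$G_x=I_0+L(P_{E_0}+P_{E_x}).$$
Conditions (A) and (B) say that $E_0\subset\operatorname{Im}\Pi(G_x)\subset E_x$.

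*Second family.* Take $E_0$ of dimension $r-1$ and let $w$ range over the unit sphere of an orthogonal copy of $\mathbb R^{s+2}$. On $\mathcal X=\mathbb{RP}^{s+1}\times[0,1]$, define
$$G_x=I_0+L\bigl(2P_{E_0}+\chi(z)ww^\top\bigr).$$
For $z\ge2/3$, condition (A) says that $\operatorname{Im}\Pi(G_x)$ contains $E_0\oplus\mathbb Rw$.

Give $\mathcal X$ the sum of the chordal distance in $\pm w$ and the distance in $z$. In both families, $G_x$ is $CL$-Lipschitz in Frobenius norm and is constant within distance $1/3$ of $\{z=0\}$. The dimension $D$ of $\mathcal X$ is $s+1$ for the first family and $s+2$ for the second.

Take a maximal $\delta$-separated subset of $\mathcal X$, with $\delta=c/t$. By comparison of volumes it has at most $(C/\delta)^D$ points, and each has at most $C^D$ others within distance $4\delta$. Our list consists of these neighboring pairs. For $c$ small enough they satisfy $\|G_y-G_{y'}\|_F\le L/(4t)$.

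Suppose that all of them had $\|\Pi(G_y)-\Pi(G_{y'})\|_\infty\le1/4$. Let $(\phi_y)$ be a partition of unity subordinate to the balls of radius $2\delta$. Then
$$M(x)=\sum_y\phi_y(x)\Pi(G_y)$$
is continuous, and is within $1/4$ of $\Pi(G_y)$ whenever $\phi_y(x)>0$. This contradicts Lemma A.1 and proves statements 1 and 2.

For statement 3 we use the first family and an averaging argument from the degree theory of Sobolev maps [5]. The projectors $\Pi(G_x)$ act on a fixed finite-dimensional space. If the supremum were finite, their difference quotients would be bounded in $L^D$ of the product of the seed space and $\mathcal X$, where $D=s+1\ge2$. For almost every seed, $x\mapsto\Pi(G_x)$ would then belong to $W^{1,D}(\mathcal X)$, by the weak compactness argument of [4, Proposition 9.3].

Fix such a seed and let $M(x)$ be the average of this map over the Riemannian ball $B(x,\delta)$. The function $M$ is continuous. By Poincaré's inequality, the mean oscillation on this ball is at most
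$$C_s\Bigl(\int_{B(x,\delta)}\|\nabla\Pi\|_F^D\Bigr)^{1/D},$$
which tends to zero with $\delta$, uniformly in $x$. For small $\delta$, every such ball therefore contains a point $y$ with $\|M(x)-\Pi(G_y)\|_\infty\le1/4$. This again contradicts Lemma A.1. ∎

### 6.3. Proof of Proposition 5.2

Take the list of Section 6.2 with $t=L\sqrt n$. For one of its pairs, the event $\|\Pi(G)-\Pi(G')\|_\infty>1/4$ has probability at least $(Ct)^{-D}$ over the seed.

Both operators are supported by $\operatorname{Im}I_0$ and dominate $I_0$. The Kullback–Leibler divergence between the two Gaussian samples is therefore at most $\frac n2\|G-G'\|_F^2\le\frac1{32}$. By Pinsker's inequality, their total variation distance is at most $1/8$.

For a seed in the event above, $\widehat\Pi$ cannot be within $1/8$ of both targets. The two conditional probabilities of failure thus add up to at least $7/8$. Integrating over the seed shows that one of the two laws has failure probability at least $\frac7{16}(Ct)^{-D}$. ∎

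## Appendix A. Vector bundles

We use the following properties of Stiefel–Whitney classes [15]. The total class $\mathsf w$ is multiplicative under direct sums and equals $1$ for a trivial bundle. The class $\mathsf w_i$ vanishes above the rank. For line bundles, $\mathsf w_1$ is additive under tensor products.

**Lemma A.1.** *There is an absolute constant $\delta_0>0$ with the following property. Consider either family of Section 6.2. Let $\Pi$ assign to each of its operators a projector of rank $K$, satisfying (A) and (B) for the first family and (A) for the second. There is no continuous self-adjoint function $M$ on $\mathcal X$ such that, for every $x$, some $y$ within distance $\delta_0$ of $x$ has $\|M(x)-\Pi(G_y)\|_\infty\le1/4$.*

*Proof.* Suppose that $M$ exists. Its spectrum stays within $1/4$ of $\{0,1\}$. Its spectral projector $P_x$ above $1/2$ is thus continuous, and $\|P_x-\Pi(G_y)\|_\infty\le1/2$. The images of $P_x$ form a vector bundle $\mathcal P$ of rank $K$.

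For $z=0$ and $\delta_0\le1/3$, the projector $\Pi(G_y)$ does not depend on $y$. The map $P_x$ sends its image isomorphically onto $\mathcal P_x$. Hence $\mathcal P$ is trivial over $\{z=0\}$.

*First family.* If $\delta_0$ is small enough, then
$$\|(I-P_x)P_{E_0}\|_\infty\le\tfrac12,\qquad\|(I-P_{E_x})P_x\|_\infty\le\tfrac12+C\delta_0<1 .$$
So $\mathcal P$ contains a trivial bundle of rank $r$, and $\mathcal P$ embeds in the bundle $\mathcal E=(E_x)$ of rank $r+2s$. We can write
$$\mathcal P\cong\mathbb R^r\oplus\alpha,\qquad\mathcal E\cong\mathcal P\oplus\beta,$$
where $\alpha$ and $\beta$ have rank $s$.

The mod $2$ cohomology ring of $\mathcal X$ is $\mathbb F_2[a,b]/(a^{s+1},b^2)$. The kernel of the restriction to $\{z=0\}$ is the ideal generated by $b$. Both $\mathcal P$ and $\mathcal E$ are trivial there, so all classes of $\alpha$ and $\beta$ of positive degree lie in this ideal. Their products vanish, and
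$$\mathsf w_{s+1}(\mathcal E)=\sum_{i=1}^s\mathsf w_i(\alpha)\,\mathsf w_{s+1-i}(\beta)=0 .$$

On the other hand, the bundle $W_0\cap w^\perp$ has total class $(1+a)^{-1}$. The last summand of $E_x$ is the tensor product of the tautological line bundle and the Möbius bundle, so its total class is $1+a+b$. Therefore
$$\mathsf w(\mathcal E)=\frac{1+a+b}{1+a}=1+b(1+a+\dots+a^s).$$
This gives $\mathsf w_{s+1}(\mathcal E)=a^sb\ne0$, a contradiction.

*Second family.* By homotopy invariance, $\mathcal P$ is also trivial over $\{z=1\}=\mathbb{RP}^{s+1}$. There $P_x$ is injective on $E_0\oplus\mathbb Rw$, by the same norm estimate. The complement of this subbundle has rank $s$ and total class $(1+a)^{-1}$. Its class of degree $s+1$ is $a^{s+1}\ne0$, which is impossible. ∎
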